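\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AoI}{\overline{\texttt{AoI}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Timely Updating for Many Equal-Rate Sources with Limited Memory: Each Battery Unit Takes a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The status updating system of Daniel and Arafa is revisited, in which $N$ Poisson sources share an energy harvesting sensor with a one-packet buffer and an erasure channel with feedback. The sources have equal rates, the erasure probability is fixed, and the ratio $k$ of the energy rate to one source's data rate satisfies $\log N\ll k\ll N$. In this regime, their maximum-age-first policy exceeds the throughput lower bound on the {\it age-of-information} (AoI) by a factor of at least $(1-1/N)k$. The goal is to find how close to that bound {\it any} policy can come if it has no absolute clock and carries a limited number of bits from one delivery to the next. For every fixed battery size $B$, every small fixed $\eps$, and large $N$, it is shown that $\Theta(k\lg^{(B)}(1/\eps))$ bits are necessary and sufficient to come within a factor $1+\eps$. Here $\lg^{(B)}$ is the $B$-fold {\it iterated logarithm}, truncated below at one, and the implied constants are absolute. Thus, the original unit battery needs $\Theta(k\log(1/\eps))$ bits, and a two-unit battery needs $\Theta(k\log\log(1/\eps))$. When $B$ grows with $N$, the exact threshold for asymptotic optimality is found to be $\frac{\pi^2}{6\ln2}k\approx2.373k$ bits.
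\end{abstract}

\section{Introduction}

A sensor that relays many sources on harvested energy must keep deciding whose data deserves its next energy unit. To decide well, it has to know which sources were served recently. A device with room for one packet and a few energy units, however, can hardly be expected to keep a long history. This paper determines how much history is needed when freshness is measured by the {\it age-of-information} (AoI) \cite{kaul}.

In this work, we study the system of Daniel and Arafa \cite{da}, where both energy and data arrive at random. Their policy admits packets from the oldest source only, and so it needs nothing more than a pointer that cycles through the $N$ sources. This is costly when energy arrives $k\gg1$ times faster than one source's data, because most of the energy is lost while the sensor waits. Admitting many sources avoids the loss. They are then served in a random order, and the sensor must {\it remember} which of them are still due. We ask how far the AoI of \cite{da} can be lowered with a given memory, both for the unit battery used there and for the larger batteries proposed there as future work.

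We consider equal data rates, a fixed erasure probability, $\log N\ll k\ll N$, and policies without an absolute clock. The target is an AoI within a factor $1+\eps$ of the throughput lower bound, for small fixed $\eps$ and large $N$. We show that: (1) with a fixed battery size $B$, the memory required is $\Theta(k\lg^{(B)}(1/\eps))$ bits, so that {\it each added battery unit takes one more logarithm}; (2) with a sufficiently large constant times $k$ bits, the battery size required is $\log^*(1/\eps)+O(1)$; and (3) as $\eps\to0$, no battery brings the memory below $\frac{\pi^2}{6\ln2}k$ bits, while every battery that grows with $N$ attains this constant.

\noindent{\bf Related Works.} Multiple sources sharing an energy harvesting transmitter are studied in \cite{ayup} with generate-at-will data, and in \cite{da,ad} with exogenous data under specified disciplines. Thresholds that relax as the battery fills appear in the single-source solutions of \cite{finite,bsum}. We borrow this principle and apply it to a source's rank. Our benchmark is the usual throughput bound, see, e.g., \cite{km}. These works do not constrain the scheduler's memory.

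The closest results come from outside the AoI literature. Alon, Gurel-Gurevich and Lubetzky \cite{agl} place $(1-\delta)n$ balls in distinct bins out of $n$, given sufficiently many random choices $d$ per ball, and locate the memory threshold at $\Theta(n/d)$ bits for fixed $\delta$. Our sensor sees about $N/k$ packets per energy unit, so the scale $k$ is what their result predicts. Their algorithm tracks blocks of bins at varying resolution and abandons a block once it is sufficiently used, and our batches follow that idea. Menuhin and Naor \cite{mn} show that a permutation generator with $m$ bits can keep $\Theta(m)$ candidates available per turn, and prove optimality by bounding the entropy of its draws. Different from these works, we obtain an exact constant and the tight dependence on the accuracy $\eps$. The latter is governed by the battery, which has no counterpart in \cite{agl,mn}. Our construction also uses the block splitting of the buddy allocator \cite{knowlton} and Hajek's drift bound \cite{hajek}.

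\section{System Model and Problem Formulation}

Each of $N$ sources generates packets as a Poisson process of rate $\lambda_d$. The sensor stores at most one packet, and chooses whether a new arrival replaces it. Energy units arrive as a Poisson process of rate $\lambda_e$ into a battery of finite size $B$, with $B=1$ in \cite{da}. These processes are independent, and the sensor may discard data or energy at will.

An {\it attempt} is instantaneous and consumes one energy unit and the stored packet. It is erased independently with probability $q<1$, and the outcome is fed back at once. As in \cite{da}, an erased packet is not kept. A successful attempt is a {\it delivery}. The period between consecutive attempts is a {\it trial}, and that between consecutive deliveries, of whichever sources, is an {\it epoch}. Every trial starts with an empty buffer. We write
\begin{align}
p=1-q,\quad k=\lambda_e/\lambda_d,\quad K=\lceil k\rceil,\quad T=N/k,
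\end{align}
and choose the time unit so that $p\lambda_d=1$ and $p\lambda_e=k$.

Let $a_j(t)$ be the time since the generation of the freshest packet delivered from source $j$. The collective AoI is
\begin{align}
\AoI=\limsup_{t\to\infty}\frac{1}{Nt}\sum_{j=1}^N\E\int_0^ta_j(v)\,dv.
\end{align}
If $n$ deliveries occur by time $t$, then convexity gives $\sum_j\int_0^ta_j\geq (Nt)^2/(2(n+N))$. Since $\E[n]\leq kt+B$, every causal policy obeys the throughput bound $\AoI\geq T/2$.

A {\it $b$-bit policy} has at most $2^b$ states. Each epoch starts in one of them, and the state determines the battery level. During the epoch, the sensor follows an arbitrary causal rule that depends on this state, on the events and the time elapsed in the epoch, and on fresh randomness. The rule also selects the next state. Timers and working memory are thus unlimited {\it within} an epoch, but nothing except the state, not even a clock, survives a delivery. Our goal is to characterize
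\begin{align}
b_B(\eps)=\min\{b:~&\text{some $b$-bit policy has}\nonumber\\
&\AoI\leq(1+\eps)T/2\}.
\end{align}
Throughout, $q$ is fixed and $N\to\infty$ with
\begin{align}\label{eq:regime}
k/\log N\to\infty,\qquad k/N\to0.
\end{align}
We write w.h.p.\ for ``with probability $1-o(1)$.''

The policy of \cite{da} has $N$ states. By the formula for symmetric systems derived there, its AoI is at least $(N-1)/(2p\lambda_d)=(1-1/N)kT/2$ for every waiting threshold. Much of this gap is easy to close. Admitting every packet without waiting gives each source the single-source system of \cite{da} with data rate $N\lambda_d$ and erasure probability $1-p/N$, whose AoI is $(1+o(1))T$. The difficulty lies in the last factor of two.

\section{The Large Battery Case}\label{sec:large}

In this section, we find the memory needed when $B\to\infty$. The lemmas below also apply to fixed $B$, and will be reused in Section~\ref{sec:fixed}.

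Fix $0<\eps\leq1/64$ and a $b$-bit policy with $\AoI\leq(1+\eps)T/2$. Deliveries never stop, and the states form a finite Markov chain. By Fatou's lemma, it has a recurrent class in which the time-averaged collective age has lower limit at most $(1+\eps)T/2$ with positive probability. In this class every source gets delivered and epochs have finite mean, as otherwise the time average diverges.

We work with the two-sided stationary version of this class. Delivery $n$ occurs at time $s_n$, with $s_0=0$. It comes from source $j_n$ and leaves state $\sigma_n$. Let $r=1/\E[s_1]\leq k$, and let $G_n$ be the gap from delivery $n$ to the next delivery of the same source. Every epoch lies in exactly $N$ gaps, so $\mu\triangleq\E[G_0]=N/r\geq T$. The gap {\it ending} at a given delivery has the same mean. A gap $G$ contributes an area of at least $G^2/2$, and the ergodic theorem gives $\E[G_0^2]/\mu\leq(1+\eps)T$. Hence,
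\begin{align}\label{eq:regular}
r\geq k/(1+\eps),\qquad \mathrm{Var}(G_0)\leq\eps\mu^2.
\end{align}

We compare the source $J=j_1$ that is served next with one that {\it could have been} served. Let $J'$ have the same conditional law as $J$ given $\sigma_0$, and be conditionally independent of everything else. Let $R(j)$ be the first positive time at which $j$ is delivered. The first lemma says that $J'$ is served soon.

\begin{lemma}\label{lem:ghost}
$\E[R(J')]\leq\sqrt{\eps}\,\mu+1/r$.
\end{lemma}

\begin{Proof}
Let $\nu_i(j)=P(j_i=j|\sigma_{i-1})$, and let $n^+$ be the index of the first delivery of source $j_n$ after $n$. Put
\[
\Lambda=\sum_{i\geq1}\nu_i(j_0)\mathbf{1}\{0^+\geq i\}.
\]
Given the history up to delivery $i-1$, the terms from the $i$th on have total mean $\mathbf{1}\{0^+\geq i\}$. Thus, $\E[\Lambda]=1$, and expanding the square gives $\E[\Lambda^2]\leq2\E[\Lambda]$. So $\mathrm{Var}(\Lambda)\leq1$.

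Let $-V(j)$ be the last delivery time of $j$ in $(-\infty,0]$. For each $j$, exactly one $n\leq0$ has $j_n=j$ and $n^+\geq1$. Shifting the $i$th term by $1-i$ therefore gives
\begin{align*}
\E[G_0\Lambda]&=\sum_{n\leq0}\E\left[G_n\nu_1(j_n)\mathbf{1}\{n^+\geq1\}\right]\\
&=\E[V(J')]+\E[R(J')].
\end{align*}
Since $V$ depends only on the past, $\E[V(J')]=\E[V(J)]=\mu-1/r$. Hence, $\E[R(J')]=\mathrm{Cov}(G_0,\Lambda)+1/r$. The Cauchy--Schwarz inequality and (\ref{eq:regular}) finish the proof.
\end{Proof}

In contrast, $J$ is typically not served again for a time close to $\mu$. Later states must therefore tell $J$ from $J'$, and we now bound the information available for this. For $u\geq0$, let $m$ be the first index with $s_m>u$, and define, in nats,
\begin{align*}
Y_u&=\left(\sigma_m,\,j_m,\,\min\{\lceil s_m-u\rceil,N\}\right),\\
I(u)&=I(J;Y_u|\sigma_0).
\end{align*}

\begin{lemma}\label{lem:budget}
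$\displaystyle\int_0^\infty I(u)\,du\leq\rho\triangleq\frac{b\ln2+2\ln N}{r}$.
\end{lemma}

\begin{Proof}
Let $\phi(\sigma,u)$ be the entropy of $Y_u$ given $\sigma_0=\sigma$, with $\phi=0$ for $u<0$. Then $0\leq\phi\leq r\rho$. Given $(\sigma_0,j_1,s_1,\sigma_1)$, the variable $Y_u$ is determined if $s_1>u$. Otherwise, it has the law of $Y_{u-s_1}$ started from $\sigma_1$. Hence,
\[
I(u)\leq\E[\phi(\sigma_0,u)]-\E[\phi(\sigma_1,u-s_1)].
\]
Since $\sigma_0$ and $\sigma_1$ have the same law, for every $t$,
\[
\int_0^tI(u)\,du\leq\E\int_{t-s_1}^{t}\phi(\sigma_1,u)\,du\leq r\rho\,\E[s_1]=\rho.
\]
Now let $t\to\infty$.
\end{Proof}

Let $d_+(a\|a')$ be the binary relative entropy if $a>a'$, and zero otherwise.

\begin{lemma}\label{lem:test}
The following holds for large $N$, uniformly in $B$ and in $u\in[\eps,1/\eps]$. Let $\mathcal{S}$ be a set of sources determined by $\sigma_0$, with $P(R(j)\leq u|\sigma_0)\leq\theta$ for all $j\notin\mathcal{S}$. If $w=P(J\notin\mathcal{S})>0$, then
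\begin{align}
I(u)\geq w\,d_+\!\left(1-\frac{3\sqrt\eps}{w}\,\Big\|\,\theta+\frac{3\sqrt\eps}{w}\right).
\end{align}
\end{lemma}

\begin{Proof}
Let $f(j)$ be the time from $u$ to the next delivery of $j$. Let $\tilde f(j)$ be the third entry of $Y_u$ plus the time from $s_m$ to the first delivery of $j$ with index at least $m$. Then $\min\{f,N\}\leq\tilde f\leq f+1$. Define the event $\mathcal{A}(j)=\{\tilde f(j)\geq5\mu/8\}$. By (\ref{eq:regime}) and (\ref{eq:regular}), we may assume $\max\{1,u\}\leq\mu/8$ and $\mu\leq N$.

If $s_1\leq u$ and $G_1\geq3\mu/4$, then $\mathcal{A}(J)$ occurs. The Markov and Chebyshev inequalities give
\[
P(\mathcal{A}(J)^c)\leq\frac{1}{ru}+16\eps\leq3\sqrt\eps.
\]
If $\mathcal{A}(J')$ occurs and $R(J')>u$, then $R(J')\geq\mu/2$. By Lemma~\ref{lem:ghost}, this has probability at most $2\sqrt\eps+2/N\leq3\sqrt\eps$. Therefore,
\begin{align*}
P(\mathcal{A}(J)|J\notin\mathcal{S})&\geq1-3\sqrt\eps/w,\\
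P(\mathcal{A}(J')|J'\notin\mathcal{S})&\leq\theta+3\sqrt\eps/w.
\end{align*}
Now $I(u)$ is the relative entropy between the laws of $(\sigma_0,J,Y_u)$ and $(\sigma_0,J',Y_u)$. The future after delivery $m$ depends only on $\sigma_m$. So the indicators of $\mathcal{A}$ and of membership in $\mathcal{S}$ are produced from either triple by the same kernel. As $P(J'\notin\mathcal{S})=w$, data processing gives the result.
\end{Proof}

Next, we prepare for the constructions. Both of our policies repeat i.i.d.\ {\it rounds}, each starting with an empty battery and buffer. They may use {\it dummy} sources, whose packets and erasures are simulated, with one energy unit discarded per simulated attempt. In the constructions, attempts and trials include the simulated ones, and a {\it step} is a successful attempt.

\begin{lemma}\label{lem:round}
Fix a small $\eta>0$ and let $B\leq\sqrt N$. Suppose that a round has a deterministic number $N'$ of steps, with $|N'-N|\leq\eta N$, and that:
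\begin{itemize}
\item[(a)] given the past, each trial is stochastically at most a sum of two independent $\exp(\lambda_e)$ variables;
\item[(b)] on average, at most $\eta N/p$ of the units arriving in a round are not spent on attempts;
\item[(c)] each source $j\in\{1,\dots,N\}$ is served in a step with index within $\eta N$ of $j$, with probability at least $1-\eta$.
\end{itemize}
Then $\AoI\leq(1+O(\eta^{1/4}))T/2$ for large $N$, with an absolute constant. This remains true if a round is aborted early with probability $o(1)$.
\end{lemma}

\begin{Proof}
By (a) and Minkowski's inequality, the time between steps has $L^4$ norm at most $\sum_{i\geq0}q^{i/4}O(1/\lambda_e)=O(1/k)$. So the round length $L$ has $\E[L^4]=O(T^4)$, and w.h.p.\ every trial lasts $o(T)$. By the law of large numbers, w.h.p.\ step $n$ is attempt number $(n+o(N))/p$, and the $i$th energy unit arrives at time $i/\lambda_e+o(T)$, uniformly in $n\leq N'$ and $i\leq3N/p$. By (b), more than $\sqrt\eta N/p$ units are unspent with probability at most $\sqrt\eta$. The battery holds $o(N)$ units. Thus, with probability $1-O(\sqrt\eta)$, there is no abort and every step $n$ occurs at time $n/k+O(\sqrt\eta\,T)$.

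Fix $j$. Let $Z_1$ be the time from the start of the round to the delivery in (c), and $Z_2$ the time from that packet's generation to the end of the round. If there is no such delivery, which has probability $\zeta\leq\eta+o(1)$, put $Z_1=Z_2=L$. With probability $1-O(\sqrt\eta)$, the vector $(Z_1,Z_2,L)/T$ is within $O(\sqrt\eta)$ of $(j/N,1-j/N,1)$. By the fourth moment bound, its first and second moments are within $O(\eta^{1/4})$ of the corresponding values.

If the round starts with age $a$, its area is at most $aZ_1+(Z_1^2+Z_2^2)/2$. Here $a$ is independent of the round and has long-run mean at most $\E[Z_2]/(1-\zeta)$. By renewal-reward, the AoI of source $j$ is at most
\[
\frac{\E[Z_1]\E[Z_2]/(1-\zeta)+\E[Z_1^2+Z_2^2]/2}{\E[L]},
\]
which equals $(1+O(\eta^{1/4}))T/2$.
\end{Proof}

\begin{theorem}\label{thm:large}
In the regime (\ref{eq:regime}), for any battery sizes $B=B(N)$,
\begin{align}
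\lim_{\eps\to0}\,\liminf_{N\to\infty}\frac{b_B(\eps)}{k}\geq\frac{\pi^2}{6\ln2}.
\end{align}
Conversely, if $B\to\infty$, then $\left(\frac{\pi^2}{6\ln2}+o(1)\right)k$ bits suffice to achieve $\AoI=(1+o(1))T/2$.
\end{theorem}

\begin{Proof}
Each packet is sent at most once, so its erasure outcome may be drawn, unseen, when it arrives. The buffer is empty at time $0$, and the unerased packets of a source arrive at rate $1$. Hence, $P(R(j)\leq u|\sigma_0)\leq1-e^{-u}$ for all $j$. Lemmas~\ref{lem:budget} and~\ref{lem:test}, with $\mathcal{S}=\emptyset$, give $\rho\geq g(\eps)$ for large $N$, where
\begin{align}\label{eq:g}
g(\eps)=\int_\eps^{1/\eps}\!\!d_+\!\left(1-3\sqrt\eps\,\|\,1-e^{-u}+3\sqrt\eps\right)du.
\end{align}
By monotone convergence, as $\eps\to0$,
\[
g(\eps)\to\int_0^\infty-\ln(1-e^{-u})\,du=\frac{\pi^2}{6}.
\]
The lower bound follows from (\ref{eq:regular}) and $\ln N=o(k)$.

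For the upper bound, we may assume $B\leq\sqrt N$. We widen the cyclic rule of \cite{da} from one admitted source to $K$, and count the bits this takes. Keep $K$ slots, each holding an integer label, where labels outside $\{1,\dots,N\}$ are dummies. A packet whose source is in a slot is sent on arrival if there is energy. All other packets are dropped. At step $n$, the label just served is replaced by $n$. The served slots are i.i.d.\ uniform, and we initialize the labels as if this had gone on for all $n\leq0$. A round has $N'=N+\lceil\sqrt{NK}\rceil$ steps.

Condition (a) is clear. Source $j$ is served a geometric number of steps after step $j$, with mean $K=o(\sqrt{NK})$, which gives (c) for every $\eta$. For (b), let $U_z$ be the expected number of energy arrivals that find $z$ stored units, and $D_z$ the expected number of attempts made with $z$ stored units. For $z\geq1$, we have $U_z\leq D_z$ since $K\lambda_d\geq\lambda_e$, and $D_{z+1}\leq U_z$ since the battery starts empty. So $U_B\leq D_B\leq\dots\leq D_1$. The overflow is then $U_B\leq N'/(pB)=o(N)$, and at most $B$ units are left over.

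It remains to store the set of labels. After step $n$, list them as $n=t_0>t_1>\dots>t_{K-1}$. Reading the served slots backward in time shows that the differences $t_{i-1}-t_i$ are independent and geometric with parameters $1-i/K$. Let $\iota$ be the negative log-probability of the current set. A geometric variable with parameter $y$ has entropy $H(y)/y$, where $H$ is the binary entropy, and this decreases in $y$. Thus,
\begin{align}\label{eq:entropy}
\E[\iota]=\sum_{i=1}^{K-1}\frac{H(i/K)}{i/K}\leq K\int_0^1\frac{H(y)}{y}\,dy=\frac{\pi^2}{6}K.
\end{align}
Each independent term of $\iota$ is a constant plus a nonnegative variable that is stochastically at most $\exp(1)$. Its centered moment generating function is therefore at most $e^{2\theta^2}$ for $0\leq\theta\leq1/2$. With $\delta=(\ln N/K)^{1/4}$, Chernoff's bound gives
\[
P\left(\iota>(\pi^2/6+\delta)K\right)\leq e^{-\delta^2K/8}=o(1/N).
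\]
Abort the round if this event occurs at any step. At most $e^{(\pi^2/6+\delta)K}$ sets then need to be stored for each $n$, while $n$ and the battery level take $O(\log N)$ bits. Lemma~\ref{lem:round} applies for every small $\eta$, which completes the proof.
\end{Proof}

\section{The Fixed Battery Case}\label{sec:fixed}

In this section, $B$ is fixed. The new difficulty is that energy can arrive unusually early. Even if the sensor prefers as many as $xk$ sources, the next energy unit precedes all of their packets with probability $1/(1+x)$. The sensor can then serve an unexpected source, which it must remember for a long time. Or it can wait, and risk meeting the same problem one battery level higher. The next lemma quantifies this choice at every level.

Let $\lg x=\max\{1,\log_2x\}$, and let $\lg^{(B)}$ be its $B$-fold iterate. We keep the stationary setting of Section~\ref{sec:large}.

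\begin{lemma}\label{lem:tower}
Fix $B$ and $0<\eps\leq1/64$. For large $N$, every $b$-bit policy with $\AoI\leq(1+\eps)T/2$ satisfies
\begin{align}
\lg^{(B)}(1/\eps)\leq480\rho+40.
\end{align}
\end{lemma}

\begin{Proof}
An epoch has $1/p$ trials on average. Let $\beta_z/p$ be the expected number of them that start with at least $z$ stored units, so that $\beta_0=1$ and $\beta_B=0$. By stationarity, $\beta_z/p$ is also the expected number whose attempt leaves at least $z$ units. On average, $\lambda_e/r\leq(1+\eps)/p$ units arrive in an epoch. So at most $\eps/p$ are lost by overflow or discarding.

Let $u\geq1$ and $\mathcal{S}=\{j:P(R(j)\leq u|\sigma_0)>1/4\}$. Given $\sigma_0$, the expected number of deliveries in $(0,u]$ is at most $B+ku\leq2ku$. Hence, $|\mathcal{S}|\leq xk$ with $x=8u$.

Consider a trial that starts with at least $z<B$ units and ends at time $\tau$. Let $e_1<e_2$ be the first two energy arrival times after its start. If it sends a packet from $\mathcal{S}$, then one of the following occurs:
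\begin{itemize}
\item[(i)] a packet from $\mathcal{S}$ arrives between its start and $e_1$;
\item[(ii)] a packet from $\mathcal{S}$ arrives in $(e_1,\min\{e_2,\tau\}]$;
\item[(iii)] $e_2\leq\tau$.
\end{itemize}
Given the past, (i) has probability at most $x/(1+x)$. The probability of (iii) is $\lambda_e$ times the expected length of the interval in (ii). That of (ii) is at most $|\mathcal{S}|\lambda_d\leq x\lambda_e$ times this length. In case (iii), the trial either leaves at least $z+1$ units or loses a unit.

The probability $w=P(J\notin\mathcal{S})$ is $p$ times the expected number of attempts from outside $\mathcal{S}$ in the epoch. Summing over the trials just considered, with $a=\eps+\beta_{z+1}$, we get
\begin{align}
w\geq\frac{\beta_z}{1+x}-(1+x)a\geq\frac{\beta_z}{9u}-9ua.
\end{align}
Suppose $\beta_z>0$. For $1\leq u\leq\beta_z/(120\sqrt a)$, this yields $w\geq\beta_z/(10u)\geq12\sqrt\eps$. Lemma~\ref{lem:test}, with $\theta=1/4$, gives
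\[
I(u)\geq w\,d_+(3/4\|1/2)\geq\frac w8\geq\frac{\beta_z}{80u}.
\]
By Lemma~\ref{lem:budget},
\[
\rho\geq\frac{\beta_z}{80}\ln\frac{\beta_z}{120\sqrt a},
\]
which also holds trivially if the range of $u$ is empty. Solving for $a$, and putting $\alpha=240\rho+20$, we obtain
\begin{align}
\max\{\eps,\beta_{z+1}\}\geq\frac{\beta_z^2}{28800}e^{-160\rho/\beta_z}\geq2^{-\alpha/\beta_z}.
\end{align}
Define $t_0=1$ and $t_{z+1}=2^{\alpha t_z}$. Induction gives $\max\{\eps,\beta_z\}\geq1/t_z$ for all $z\leq B$. Since $\beta_B=0$, we have $1/\eps\leq t_B\leq2\alpha t_B$. Finally, $\lg(2\alpha t_{z+1})\leq2\alpha t_z$, and so $\lg^{(B)}(1/\eps)\leq2\alpha$.
\end{Proof}

We now construct a matching policy. Its idea is that after serving an unexpected source, the sensor gives priority to that source's neighbors. The served sources then merge into large blocks that are cheap to remember. Set $h_0=0$ and
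\begin{align}\label{eq:param}
h_1=\lceil8\lg^{(B)}(1/\eps)\rceil,\quad h_{z+1}=\lceil2^{h_z/2}\rceil~~(z\geq1),
\end{align}
and let $y_z=2^{h_z}$ and $h=2h_B$. Since $2^{4t}\geq8\cdot2^t$ for $t\geq1$, induction gives $h_z\geq8\lg^{(B+1-z)}(1/\eps)$ for $1\leq z\leq B$. In particular, $y_B\geq\eps^{-8}$. None of these parameters depends on $N$.

{\it Batches.} Split the sources into consecutive batches of size $K2^h$, padding the last with dummies. A round visits the batches in order. A batch starts with an empty battery and all of its sources unserved, and ends when only $Ky_B$ remain unserved. Only unserved sources of the current batch are admitted.

{\it Ranks.} Arrange the batch as the leaves of $K$ complete binary trees of height $h$. A {\it block} is a maximal full subtree with no served leaf. The {\it height} of an unserved source is that of its block. Serving a source of height $l$ replaces its block by one block of each height $0,\dots,l-1$. At the start of each trial, rank the unserved sources by increasing height, breaking ties uniformly at random.

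{\it Normal rule.} Keep the best-ranked packet that has arrived in the trial. Send it as soon as the battery holds $z\geq1$ units and the packet's rank is at most $y_zK$.

{\it Exception.} A {\it burst} is a run of trials that starts with an empty battery and ends when an attempt empties it again, or the batch ends. At its start, favor height $l\in\{0,\dots,h-1\}$ with probability $2^{-l}/8$, and no height otherwise. If a packet of the favored height arrives before the first energy unit, hold the first such packet and send it with that unit. This ends the burst. In every other case, the normal rule applies.

\begin{lemma}\label{lem:burst}
The number of attempts in a burst has mean at most $2$, and an exponential tail uniformly in $N$ and in the starting configuration. The expected overflow in a burst is at most $1/y_B$. Under the normal rule alone, for $1\leq z\leq B$ and any integer $x\geq y_{z-1}$, the expected number of attempts of rank above $xK$ in a burst is at most $5/(xy_{z-1})$.
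\end{lemma}

\begin{Proof}
Define $U_z$ and $D_z$ as before, now for one burst. While $z\geq1$ units are stored, attempts occur at rate $y_zK\lambda_d\geq y_z\lambda_e$. With or without the exception, we thus have
\[
D_1\leq1,\qquad D_{z+1}\leq U_z\leq D_z/y_z.
\]
So $D_z\leq1/y_{z-1}$, $\sum_zD_z\leq2$, and $U_B\leq1/y_B$. A trial that starts with energy ends before the next energy arrival with probability at least $2/3$. Any $B$ such trials in a row end the burst, which gives the exponential tail.

The last claim is trivial if $x\geq y_B$. Otherwise, increase $z$ if necessary so that $y_{z-1}\leq x<y_z$. An attempt of rank above $xK$ needs at least $z$ stored units, and needs that no packet of rank at most $xK$ has arrived in its trial. We distinguish trials by their initial battery level.
\begin{itemize}
\item Those starting with at least $z$ units have expected number at most $2D_z/y_z\leq2/(xy_{z-1})$.
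\item Those starting with $z-1$ units have expected number at most $1/y_{z-1}$. In each, an energy unit must precede all packets of rank at most $xK$, which has probability at most $1/x$.
\item The rest have expected number at most $2$. In each, two energy units must do so, which has probability at most $1/x^2\leq1/(xy_{z-1})$.
\end{itemize}
Adding the three contributions gives the claim.
\end{Proof}

Call a tree node {\it open} if it has both served and unserved leaves, and let $M_i$ be the number of open nodes of height $i$. To bound these numbers, we use the following result from \cite[Sec.~2]{hajek}. Let $\xi_n$ be an adapted process with $\xi_0\leq a$. Suppose that, given the past, each increment exceeds $t$ in absolute value with probability at most $C_1e^{-t/C_1}$, and has mean at most $-1/C_1$ whenever $\xi_n>a$. Then
\begin{align}\label{eq:hajek}
P(\xi_n\geq a+t)\leq C_2e^{-t/C_2},\quad\forall n,t\geq0,
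\end{align}
where $C_2$ depends only on $C_1$. This also applies up to a stopping time, by letting $\xi_n$ decrease deterministically afterwards.

\begin{lemma}\label{lem:open}
W.h.p., $\sum_{i=1}^hM_i\leq C_0h_1K$ throughout a round, where $C_0$ is an absolute constant.
\end{lemma}

\begin{Proof}
For $0\leq i\leq h$, with $[t]^+=\max\{t,0\}$, define
\[
\delta_i=\sum_{z=1}^B\frac{2^{-[i-2h_z]^+/2}}{y_{z-1}},\qquad X_i=2^i\delta_i.
\]
Then $X_0\geq1$ and $\sqrt2X_i\leq X_{i+1}\leq2X_i$. By (\ref{eq:param}),
\begin{align}\label{eq:sum}
\sum_{i=1}^h\delta_i\leq\sum_{z=1}^B\frac{2h_z+3}{y_{z-1}}=O(h_1),
\end{align}
uniformly in $B$. We show that $M_i=O(\delta_iK)$.

First, let $F_i$ count the unserved sources of height below $i$, for $1\leq i\leq h$. A step changes $F_i$ by $2^i-1$ if the served source has height at least $i$, and by $-1$ otherwise. Choose $z$ with $2h_{z-1}<i\leq2h_z$, so that $X_i\geq2^i/y_{z-1}\geq y_{z-1}$. Put $x=\lceil20X_i\rceil$.

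Suppose that a burst starts with $F_i\geq22X_iK$. During its first $K$ trials, every source of height at least $i$ has rank above $xK$. By Lemma~\ref{lem:burst}, the normal rule makes at most $2^{-i}/4+o(1)$ attempts on such sources on average. The exception either leaves the burst unchanged or replaces it by one attempt of the favored height. It therefore adds at most $\sum_{l\geq i}2^{-l}/8=2^{-i}/4$. Each burst has at least one attempt, so $F_i$ has drift at most $p(1/2+o(1)-1)\leq-p/3$.

We apply (\ref{eq:hajek}) within each batch, where $F_i$ starts at zero. W.h.p.\ a round has at most $N^2$ bursts, and $K/\log N\to\infty$. A union bound shows that w.h.p., at all burst boundaries,
\begin{align}\label{eq:F}
F_i\leq23X_iK,\qquad1\leq i\leq h.
\end{align}

Next, consider a burst starting under (\ref{eq:F}), and a block of height $l<h$. Its sources compete with the energy process and the other sources of height $l$. The exception thus serves a source in this block with probability at least
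\begin{align}\label{eq:hit}
p\cdot\frac{2^{-l}}{8}\cdot\frac{2^l}{k+F_{l+1}}\geq\frac{p}{384X_lK}.
\end{align}

For an open node $v$ of height $i$, let $W_v$ be the sum of $X_l^4$ over the blocks below $v$, where $l$ is the block's height. Note that $\sum_{l'<l}X_{l'}^4\leq X_l^4/3$. Hence, $W_v\leq X_i^4$ when $v$ opens. Also, serving a source of height $l$ below $v$ lowers $W_v$ by at least $2X_l^4/3$. By concavity, this lowers $W_v^{1/4}$ by at least $X_l^4/(6W_v^{3/4})$. Summing (\ref{eq:hit}) over the blocks below $v$, the expected decrease of $W_v^{1/4}$ in the burst is at least
\begin{align}\label{eq:fall}
\frac{p}{2304K}\cdot\frac{\sum X_l^3}{\left(\sum X_l^4\right)^{3/4}}\geq\frac{p}{2304K}.
\end{align}

Now define, with the sum over open nodes of height $i$,
\[
\Psi_i=\sum_v\left(1+\frac{W_v^{1/4}}{X_i}\right)-2^{1-i}F_i\leq2M_i.
\]
A step that serves a source of height at least $i$ opens one such node. It raises the sum by at most $2$ and raises $F_i$ by $2^i-1$. Any other step opens no such node and lowers $F_i$ by one. Apart from the decreases counted in (\ref{eq:fall}), every step therefore adds at most $2^{1-i}$ to $\Psi_i$. A burst has at most $2p$ steps on average, so the drift of $\Psi_i$ is at most
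\[
p\,2^{-i}\left(4-\frac{M_i}{2304\,\delta_iK}\right).
\]
This is at most $-p2^{-i}$ when $\Psi_i>23040\,\delta_iK$. Each step changes $\Psi_i$ by a bounded amount, so (\ref{eq:hajek}) applies until the batch ends or (\ref{eq:F}) fails. The same union bound gives, w.h.p.\ at all burst boundaries,
\[
M_i\leq\Psi_i+2^{1-i}F_i\leq(23041+46)\,\delta_iK.
\]
Finally, w.h.p.\ every burst has $O(\log N)=o(K)$ steps, each changing $M_i$ by at most one. The result follows from (\ref{eq:sum}).
\end{Proof}

The main result of the paper now follows.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\eps_0>0$ such that, for every fixed $B\geq1$, $q<1$ and $0<\eps\leq\eps_0$, and all sufficiently large $N$ in the regime (\ref{eq:regime}),
\begin{align}
c\,k\lg^{(B)}(1/\eps)\leq b_B(\eps)\leq C\,k\lg^{(B)}(1/\eps).
\end{align}
\end{theorem}

\begin{Proof}
Take $\eps_0\leq1/64$ so small that $g(\eps)\geq1$ in (\ref{eq:g}) for all $\eps\leq\eps_0$. Then $\rho\geq1$, and Lemma~\ref{lem:tower} gives $\rho\geq\lg^{(B)}(1/\eps)/520$. Since $b\ln2\geq\rho k/(1+\eps)-2\ln N$, the lower bound follows.

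For the upper bound, run the policy above, and abort a round if the bound of Lemma~\ref{lem:open} is violated. At a delivery, the policy needs only the batch index, the battery level, and the set of served leaves. To describe this set, mark each root and each child of an open node as fully served, fully unserved, or open, in breadth-first order. This takes $K+2\sum_iM_i$ ternary symbols. Hence,
\[
b=O(h_1K)+O(\log N)=O\left(k\lg^{(B)}(1/\eps)\right).
\]

We check Lemma~\ref{lem:round} with $\eta=2/y_B$. Batches have size $o(N)$, so $N'=(1-1/y_B)N+o(N)$. Condition (a) holds because, once there is energy, any packet of rank at most $K$ ends the trial. By Lemma~\ref{lem:burst}, the expected overflow is at most $N'/(py_B)$, and only $O(BN/K)=o(N)$ units are discarded at the ends of batches. This gives (b).

By the symmetry of the trees, each source is served with probability $1-1/y_B$. If source $j$ is served, its step has index $(1-1/y_B)j+o(N)$. This gives (c). As $y_B\geq\eps^{-8}$, we obtain $\AoI\leq(1+O(\eps^2))T/2$. This is at most $(1+\eps)T/2$ if $\eps_0$ is small enough.
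\end{Proof}

Theorem~\ref{thm:main} also determines the battery needed for a given memory. Let $\log^*x$ be the number of applications of $\log_2$ needed to bring $x$ down to at most $1$. Fix a budget of $\gamma k$ bits, with $\gamma\geq C$. A battery of size $\log^*(1/\eps)$ suffices, since it makes $\lg^{(B)}(1/\eps)=1$. Any sufficient battery must have $\lg^{(B)}(1/\eps)\leq\gamma/c$. The smallest one therefore has size $\log^*(1/\eps)+O(1)$, where the $O(1)$ term depends only on $\gamma$.

\section{Numerical Evaluations}

We briefly evaluate the expressions above; no simulation is involved. The entropy in (\ref{eq:entropy}) equals $1$, $1.58$ and $1.92$ bits per slot for $K=2$, $4$ and $8$, respectively, and tends to $2.373$. By comparison, storing each admitted source's label separately takes about $\log_2N$ bits per slot, or $20$ bits for $N=10^6$.

For $\eps=2^{-16}$, the factor $\lg^{(B)}(1/\eps)$ equals $16$, $4$, $2$ and $1$ for $B=1$, $2$, $3$ and $4$. Squaring $\eps$ doubles this factor for a unit battery, but only adds one to it for a two-unit battery. Thus, {\it at high accuracy, the first few battery units remove most of the memory requirement.} These values show the scaling only, since the constants of Theorem~\ref{thm:main} have not been optimized and are far apart.

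\section{Conclusions}

The memory needed to approach the minimum AoI with a shared energy harvesting sensor has been characterized for many equal-rate sources, with $\log N\ll k\ll N$ and no absolute clock. The AoI of \cite{da} can be brought within a factor $1+\eps$ of the throughput bound with the same battery and buffer, and this takes $\Theta(k\log(1/\eps))$ bits. Every further battery unit applies another logarithm to the dependence on $\eps$. For growing batteries, the threshold is $\frac{\pi^2}{6\ln2}k$ bits, whatever the fixed erasure probability.

The leading constant for a fixed battery remains open, as do the cases of unequal data rates and larger data buffers.

\end{document}
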